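\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\blambda}{{\boldsymbol{\lambda}}}
\newcommand{\brho}{{\boldsymbol{\varrho}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
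\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Uniqueness of weighted M-estimators\\[1mm] and estimation from arbitrary sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider losses with values in $[0,1]$ that are continuous on a compact parameter space of dimension at most $d$, and we assume that every weighted sample has exactly one M-estimator.
We prove that some sequential estimator then has, on every sequence of $n$ observations, an average loss exceeding that of the M-estimator computed in hindsight by at most $108d^2n^{-1/(8d+4)}$.
No convexity, smoothness, entropy or independence condition is needed.
The exponential dependence of the sample size on $d$ cannot be avoided: we construct such a loss on $[0,1]^d$ for which the worst-case excess of every sequential estimator is at least $1/12$ whenever $n<2^{d/8-2}$.
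Hence, for each fixed accuracy below $1/12$, the logarithm of the required sample size is of order between $d$ and $d\ln d$.
For convex losses, and also for i.i.d.\ observations from a countable set, a sample size of order $d\ln d$ is enough.
\end{abstract}

\section{Introduction}\label{Sec_intro}

An M-estimator, in the sense of Huber \cite{Hub}, minimizes a sum $\sum_{i=1}^n\varrho(x_i,t)$ of losses over a parameter set $\Theta$.
For a differentiable loss one usually solves the equation $\sum_{i=1}^n\psi(x_i,t)=0$ with $\psi=-\partial_2\varrho$ instead, and speaks of a $\psi$-estimator.
For a real parameter, Barczy and P\'ales \cite{BarPal1} gave necessary conditions and sufficient conditions under which such an estimator exists uniquely for every sample and every choice of nonnegative weights.
They named its large-sample behaviour and the case of a multidimensional parameter as open directions.
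They also observed that unique solvability is a property of the function $\psi$ alone, unrelated to the independence of the observations.
This leads us to ask what the uniqueness of all weighted estimators is worth statistically, in any dimension, when nothing is assumed about the observations.

We write $\NN$ for the set of positive integers, $y^+$ for the positive part of $y\in\RR$, and $\|\cdot\|$ for the Euclidean norm.
As in \cite{BarPal1}, $\Lambda_n:=[0,\infty)^n\setminus\{(0,\ldots,0)\}$ is the set of weight vectors.
The dimension of a metric space means its covering dimension; in particular, subsets of $\RR^d$ have dimension at most $d$.
A set of the form $\{t\in\Theta:f(t)\leq c\}$ is abbreviated to $\{f\leq c\}$.

We study two problems.
In both of them $\Theta$ is a compact metric space of dimension at most $d$, the loss takes values in $[0,1]$ and is continuous in the parameter, and every weighted sample has exactly one M-estimator.

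{\sl Problem 1.}
The observations $x_1,\ldots,x_n$ arrive one at a time and are arbitrary.
Before seeing $x_k$ we choose a parameter, and we then pay its loss at $x_k$.
Can our average loss be kept within $\vare$ of the average loss of the M-estimator of the whole sample, as soon as $n$ exceeds a number depending only on $d$ and $\vare$?

{\sl Problem 2.}
If so, how fast does this number grow with $d$?
In particular, is uniqueness as good as convexity, which is the usual way of proving it?

The dimension alone gives no guarantee in Problem 1, and neither does the uniqueness of all \emph{unweighted} estimators, even on $\Theta=[0,1]$ (Example \ref{Ex_unweighted}).
So the weighted notion of Barczy and P\'ales is the relevant one.
Nor can one simply discretize the parameter space, since the size of a suitable net is not bounded in terms of $d$ and $\vare$ (Example \ref{Ex_geodesic}).

The earlier results closest to Problem 1 rely on convexity or on a Lipschitz condition.
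For bounded convex losses on a convex body of $\RR^d$, exponential weighting gives an excess of order $\sqrt{d\ln n/n}$ by a volume argument, see Blum and Kalai \cite{BluKal} and Narayanan and Rakhlin \cite{NarRak}.
Suggala and Netrapalli \cite{SugNet} treat nonconvex Lipschitz losses.
Wang et al.\ \cite{Wan} treat geodesically convex losses on manifolds, with bounds involving Lipschitz constants, the diameter and the curvature.
The general theory of Rakhlin, Sridharan and Tewari \cite{RakSriTew} bounds the excess by sequential complexities of the loss class, which then have to be estimated separately.
For i.i.d.\ data, Areces and Duchi \cite{AreDuc} characterize the convex losses that can be minimized without distributional assumptions, and Carmon, Livni and Yehudayoff \cite{CarLivYeh} determine, up to logarithmic factors, the sample size needed by the M-estimator itself for convex Lipschitz losses on a Euclidean ball.
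Concerning Problem 2, Barczy and P\'ales \cite[Theorem 2.2]{BarPal2} showed that, for a real parameter and under regularity conditions, a uniquely solvable problem can be replaced by a convex one with the same estimators.

Section \ref{Sec_upper} answers Problem 1 affirmatively: by Theorem \ref{Thm_upper}, $(108d^2/\vare)^{8d+4}$ observations are enough.
In the proof, volume is replaced by a count.
Uniqueness limits the number of pairwise disjoint sets that can be formed by intersecting a given list of sublevel sets, and we show that a long run of failures of the statistician would produce too many such sets.

Section \ref{Sec_lower} deals with Problem 2.
By Theorem \ref{Thm_lower}, at least $2^{d/8-2}$ observations may be needed if $\vare<1/12$.
This cost disappears for i.i.d.\ observations from a countable set (Proposition \ref{Pro_iid}).
It also follows that a convex loss with values in $[0,1]$ and with the same minimal values may need exponentially many parameters (Corollary \ref{Cor_convex}).
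Section \ref{Sec_examples} contains examples, and the proofs are in Sections \ref{Sec_proof_upper} and \ref{Sec_proof_lower}.

The contribution of the paper consists of Theorems \ref{Thm_upper} and \ref{Thm_lower}.
Together they show that, for arbitrary sequences, uniqueness can replace convexity, but only at an exponential price.
We know of no earlier bound for Problem 1 in terms of $d$ and $\vare$ alone.

Some questions remain open.
Our two bounds differ by a factor $\ln d$ in the exponent.
We do not claim that the power of $n$ in Theorem \ref{Thm_upper} is optimal for fixed $d$, and our estimator is not computationally efficient.
Finally, uniqueness always refers to global minimizers here, and we do not know whether Theorem \ref{Thm_lower} also holds for smooth losses whose weighted sums have a single stationary point.

\section{Notions and results on sequential estimation}\label{Sec_upper}

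Let $X$ be a nonempty set and $\Theta$ be a nonempty compact metric space.
A \emph{loss} is a function $\varrho:X\times\Theta\to[0,1]$ that is continuous in its second variable.

\begin{Def}\label{Def_M}
A loss $\varrho$ has the \emph{property $[M]$} if, for all $n\in\NN$, $\bx\in X^n$ and $\blambda\in\Lambda_n$, the function
\[
 \varrho_{\bx,\blambda}(t):=\sum_{i=1}^n\lambda_i\varrho(x_i,t),\qquad t\in\Theta,
\]
has exactly one global minimizer.
For $d\in\NN$, we denote by $\cM_d$ the class of all losses with the property $[M]$ whose parameter space has dimension at most $d$.
\end{Def}

\begin{Def}\label{Def_regret}
A \emph{sequential estimator} for $n$ observations is a rule which, for $k=1,\ldots,n$, assigns a point $t_k\in\Theta$ to $(x_1,\ldots,x_{k-1})\in X^{k-1}$.
Its \emph{average regret} on $\bx\in X^n$ is
\[
 \frac1n\sum_{k=1}^n\varrho(x_k,t_k)-\min_{t\in\Theta}\frac1n\sum_{k=1}^n\varrho(x_k,t).
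\]
Taking the supremum over $\bx\in X^n$, and then the infimum over all sequential estimators, we obtain the number $\Reg_n(\varrho)$.
\end{Def}

Our first main result solves Problem 1.

\begin{Thm}\label{Thm_upper}
Let $d,n\in\NN$ and $\varrho\in\cM_d$.
Then there is a sequential estimator whose average regret on every $\bx\in X^n$ is at most
\[
 108\,d^2\,n^{-1/(8d+4)}.
\]
\end{Thm}

\begin{Rem}
The estimator is deterministic and the bound holds for each sequence, so it applies to every path of every stochastic process with values in $X$.
The estimator is not the M-estimator of the past observations.
That rule is well known to fail already for convex losses, see \cite[Chapters 3 and 4]{CesLug}.
\proofend
\end{Rem}

The proof rests on the geometry of sublevel sets.

\begin{Def}\label{Def_region}
A \emph{region} is an intersection of finitely many sets of the form $\{\varrho(x,\cdot)\leq r\}$, where $x\in X$ and $r\in\RR$.
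The empty intersection is $\Theta$.
A \emph{constraint} is a function $g=\varrho(x,\cdot)-r$, where $x\in X$ and $r\in[0,1]$.
\end{Def}

The first lemma says that a loss with the property $[M]$ is convexlike in the sense of Fan \cite{Fan}.
It is related to the minimax theorems based on connectedness, see K\"onig \cite{Kon}.

\begin{Lem}\label{Lem_average}
Let $\varrho$ have the property $[M]$.
For all $t_1,\ldots,t_k\in\Theta$ and all $w_1,\ldots,w_k\geq0$ with sum $1$, there exists $t\in\Theta$ such that
\[
 \varrho(x,t)\leq\sum_{j=1}^kw_j\varrho(x,t_j),\qquad x\in X.
\]
\end{Lem}

The dimension enters only through the next lemma.
Its parts (ii) and (iii) follow from part (i) by arguments familiar from generalized linear programming, see Amenta \cite{Ame}.

\begin{Lem}\label{Lem_Helly}
Let $\varrho\in\cM_d$.
\begin{enumerate}[(i)]\itemsep=-2pt
\item If a family of regions has empty intersection, then so does a subfamily with at most $d+1$ members.
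\item One can assign to each nonempty region $K$ a point $p(K)\in K$ with the following property.
If $K=K_1\cap\cdots\cap K_s$ for some regions $K_1,\ldots,K_s$, then $p(K)=p\big(\bigcap_{i\in I}K_i\big)$ for some $I\subseteq\{1,\ldots,s\}$ with at most $d$ elements.
\item A family of pairwise disjoint nonempty sets, each of which is an intersection of members of a fixed list of $s$ regions, has at most $(s+1)^d$ members.
\end{enumerate}
\end{Lem}

The central step concerns a game in the spirit of the mistake-bound model of Littlestone \cite{Lit}.

\begin{Def}\label{Def_game}
Let $q\in\NN$.
In each move of the \emph{game with precision $q$}, the statistician names a point $t\in\Theta$, and the opponent answers with a constraint $g$ such that $g(t)>3/q$.
The answer is allowed only if there is a point of $\Theta$ at which $g$ and all the earlier answers are nonpositive.
The game ends when the opponent has no allowed answer.
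\end{Def}

\begin{Pro}\label{Pro_game}
If $\varrho\in\cM_d$ and $q\in\NN$, then the statistician has a strategy against which the opponent can give at most $(18d^2q)^{8d}$ answers.
\end{Pro}

\section{Dependence of the sample size on the dimension}\label{Sec_lower}

We turn to Problem 2.
Our second main result shows that the sample size in Theorem \ref{Thm_upper} has to grow exponentially with $d$.

\begin{Thm}\label{Thm_lower}
Let $L,d\in\NN$ with $d\geq8L+9$, and let $\Theta:=[0,1]^d$.
There exist a finite set $X$ and a loss $\varrho:X\times\Theta\to[0,1]$ with the property $[M]$ such that
\[
 \Reg_n(\varrho)\geq\frac1{12},\qquad n=1,\ldots,2^L-1.
\]
\end{Thm}

Let $N(d,\vare)$ be the least $n_0\in\NN$ such that $\Reg_n(\varrho)\leq\vare$ for all $n\geq n_0$ and all $\varrho\in\cM_d$.

\begin{Cor}\label{Cor_size}
For all $d\in\NN$ and $\vare\in(0,\frac1{12})$, we have
\[
 2^{d/8-2}\leq N(d,\vare)\leq\big\lceil(108d^2/\vare)^{8d+4}\big\rceil.
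\]
\end{Cor}

The exponential growth requires that both independence and convexity be absent.
For independent observations, part (ii) of Lemma \ref{Lem_Helly} can be combined with the standard sample compression argument (Littlestone and Warmuth \cite{LitWar}; compare Calafiore and Campi \cite{CalCam}).
We take $X$ countable in order to avoid questions of measurability.
This covers the losses of Theorem \ref{Thm_lower}.

\begin{Pro}\label{Pro_iid}
Let $X$ be countable, $\varrho\in\cM_d$ and $n\in\NN$.
There is a map $\widetilde\vartheta:X^n\to\Theta$ with the following property.
If $\xi_1,\ldots,\xi_n$ are i.i.d.\ with values in $X$, $R(t):=\EE(\varrho(\xi_1,t))$ and $\beta\in(0,1)$, then, with probability at least $1-\beta$,
\[
 R\big(\widetilde\vartheta(\xi_1,\ldots,\xi_n)\big)-\min_{\Theta}R
 \leq\frac{d+1}n+\sqrt{\frac{4d\ln(n+1)+2\ln(2/\beta)}{n}}.
\]
\end{Pro}

Comparison with the known bound for convex losses shows that the losses of Theorem \ref{Thm_lower} are far from being convex losses in another parametrization.

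\begin{Cor}\label{Cor_convex}
Let $L\geq5$, $n:=2^L-1$, and let $\varrho$ be the loss constructed for Theorem \ref{Thm_lower}.
Let $K\subseteq\RR^p$ be compact and convex, and let $\varrho^*:X\times K\to[0,1]$ be a loss which is convex in its second variable.
If $\min_K\varrho^*_{\bx,\blambda}=\min_\Theta\varrho_{\bx,\blambda}$ for all weighted samples $(\bx,\blambda)$, then $p\geq n/(288\ln n)$.
\end{Cor}

Corollary \ref{Cor_convex} concerns representations that preserve the minimal values, whereas the one-dimensional representation in \cite{BarPal2} preserves the minimizers.

\section{Examples from estimation theory}\label{Sec_examples}

The first two examples connect the property $[M]$ with $\psi$-estimators.

\begin{Ex}[Weighted generalized $\psi$-estimators]
Suppose that $\psi$ has the property $[T_n^{\blambda}]$ of \cite{BarPal1} for all $n\in\NN$ and $\blambda\in\Lambda_n$.
This means that each weighted sum $\sum_i\lambda_i\psi(x_i,\cdot)$ is positive to the left and negative to the right of some point of an open interval.
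Let $[a,b]$ be a subinterval on which each $\psi(x,\cdot)$ is integrable with $\int_a^b|\psi(x,s)|\,\dd s\leq\frac12$, and put
\[
 \varrho(x,t):=\frac12-\int_a^t\psi(x,s)\,\dd s,\qquad x\in X,\ t\in[a,b].
\]
Then $\varrho_{\bx,\blambda}$ is strictly decreasing before the point of sign change and strictly increasing after it.
Hence $\varrho\in\cM_1$.
\proofend
\end{Ex}

\begin{Ex}[Uniquely solvable systems of estimating equations]
Let $\Theta$ be the closed unit ball of $\RR^d$, let the loss $\varrho$ be continuously differentiable in $t$, and let $\psi$ be its negative gradient.
Suppose that $\langle\psi(x,t),t\rangle<0$ whenever $\|t\|=1$.
Then every minimizer of $\varrho_{\bx,\blambda}$ is an interior point and solves $\sum_i\lambda_i\psi(x_i,t)=0$.
If none of these systems has two solutions, then $\varrho\in\cM_d$.
Theorem \ref{Thm_upper} then applies however large $\psi$ may be.
\proofend
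\end{Ex}

\begin{Ex}[Geodesically convex losses]\label{Ex_geodesic}
Let $\Theta$ be a compact CAT(0) space of dimension at most $d$, and let the loss $\varrho$ be convex along geodesics.
Geodesically convex losses on the positive definite matrices occur in the estimation of scatter, see D\"umbgen and Tyler \cite{DumTyl}.
Let $h$ be the squared distance from a fixed point, scaled to have values in $[0,1]$.
For $\eta\in(0,1)$, the loss $(1-\eta)\varrho+\eta h$ is strictly convex along geodesics, so it belongs to $\cM_d$.
It differs from $\varrho$ by at most $\eta$.
Letting $\eta\downarrow0$, we get $\Reg_n(\varrho)\leq108d^2n^{-1/(8d+4)}$, a bound free of Lipschitz constants, diameter and curvature.

As a special case, let $\Theta$ be a star with $k$ edges of unit length, let $X$ be the set of its leaves, and let $\varrho(x,t)$ be a quarter of the squared distance between $x$ and $t$.
Then $\varrho\in\cM_1$.
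A subset of $\Theta$ containing, for each $x\in X$, a point with loss less than $\frac14$ has at least $k$ elements.
So there is no net whose size depends only on the dimension and the accuracy.
\proofend
\end{Ex}

The last example shows that the weights cannot be omitted from Definition \ref{Def_M}.

\begin{Ex}\label{Ex_unweighted}
Let $n\in\NN$, $X:=\{1,\ldots,n\}\times\{0,1\}$ and $\Theta:=[0,1]$.
Choose distinct nodes $t_\sigma\in[0,1]$, $\sigma\in\{0,1\}^n$, including $0$ and $1$, and numbers $c_\sigma\in[0,\frac1{20}]$ with irrational pairwise differences.
Put $\varrho((k,y),t_\sigma):=\frac12|y-\sigma_k|+c_\sigma$, and interpolate linearly between neighbouring nodes.
For an unweighted sample of any size, the total losses at the nodes are pairwise distinct, so the M-estimator is unique.
Now let $x_k:=(k,y_k)$, where $y_1,\ldots,y_n$ are independent fair bits.
Every sequential estimator has expected loss at least $\frac14$ in each step, while the node $t_{(y_1,\ldots,y_n)}$ has loss at most $\frac1{20}$.
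Thus $\Reg_n(\varrho)\geq\frac15$, although $d=1$ and $n$ is arbitrary.
\proofend
\end{Ex}

\section{Proofs for Section \ref{Sec_upper}}\label{Sec_proof_upper}

We begin with a criterion for the solvability of a finite system of inequalities.
Let $\varrho$ have the property $[M]$.
Fix $x_1,\ldots,x_n\in X$, write $\brho(t):=(\varrho(x_i,t))_{i=1}^n$, and let $S$ be the simplex of probability vectors in $\RR^n$.
For $\blambda\in S$, let $T(\blambda)$ be the minimizer of $\langle\blambda,\brho(\cdot)\rangle$.
The map $T$ has a closed graph and $\Theta$ is compact, so $T$ is continuous.
For $\br\in\RR^n$, put
\[
 G_\br(\blambda):=\min_{t\in\Theta}\langle\blambda,\brho(t)-\br\rangle,\qquad
 \gamma(\br):=\max_{\blambda\in S}G_\br(\blambda).
\]
The function $\gamma$ is continuous.
With vector inequalities read coordinatewise, we claim that
\begin{equation}\label{alternative}
 \brho(t)\leq\br\ \text{ for some }t\in\Theta\qquad\Longleftrightarrow\qquad\gamma(\br)\leq0.
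\end{equation}
The implication from left to right is clear.
For the converse, let $\blambda$ maximize $G_\br$, let $e_i$ be the $i$th unit vector, and put $\blambda_h:=(1-h)\blambda+he_i$ for $h\in(0,1]$.
Then
\[
 \gamma(\br)\geq\langle\blambda_h,\brho(T(\blambda_h))-\br\rangle
 \geq(1-h)\gamma(\br)+h\big(\varrho(x_i,T(\blambda_h))-r_i\big).
\]
Hence $\varrho(x_i,T(\blambda_h))-r_i\leq\gamma(\br)$.
Letting $h\downarrow0$, we get $\varrho(x_i,T(\blambda))-r_i\leq\gamma(\br)$ for every $i$, which proves \eqref{alternative}.

\medskip
{\bf Proof of Lemma \ref{Lem_average}.}
By compactness, it is enough to satisfy the inequality for finitely many observations $x_1,\ldots,x_n$.
For $\br:=\sum_jw_j\brho(t_j)$ and $\blambda\in S$, we have $G_\br(\blambda)\leq\sum_jw_j\langle\blambda,\brho(t_j)-\br\rangle=0$.
So \eqref{alternative} applies.
\proofend

\medskip
{\bf Proof of Lemma \ref{Lem_Helly}.}
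We use the following theorem of dimension theory \cite[Theorem VI 1]{HurWal}: if a compact metric space has dimension less than $k$, then every continuous map from it into $\RR^k$ is a uniform limit of continuous maps that omit the value $0$.

(i): By compactness, the inequalities defining the regions contain a finite unsolvable system $\brho(t)\leq\br$.
Choose one with the least number $n$ of inequalities.
It suffices to show that $n\leq d+1$, so suppose that $n\geq d+2$.
By \eqref{alternative}, there is $\blambda^*\in S$ with $\gamma:=G_\br(\blambda^*)>0$.
Any $n-1$ of the inequalities are solvable, so $G_\br\leq0$ on the relative boundary $\partial S$.
In particular, $\blambda^*\notin\partial S$.

Let $E$ be the $(n-1)$-dimensional space of vectors with coordinate sum zero, and let $f(t)$ be the orthogonal projection of $\brho(t)-\br$ onto $E$.
For $\blambda\in\partial S$, we have
\[
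 \langle f(T(\blambda)),\blambda^*-\blambda\rangle
 =\langle\brho(T(\blambda))-\br,\blambda^*\rangle-G_\br(\blambda)\geq\gamma.
\]
Since $n-1>d$, there is a continuous map $\widetilde f:\Theta\to E\setminus\{0\}$ with $\|\widetilde f-f\|<\gamma/2$ on $\Theta$.
The diameter of $S$ is $\sqrt2$, so
\begin{equation}\label{inward}
 \langle\widetilde f(T(\blambda)),\blambda^*-\blambda\rangle>0,\qquad\blambda\in\partial S.
\end{equation}
Map each $\blambda\in S$ to the point where the ray from $\blambda^*$ in the direction $\widetilde f(T(\blambda))$ meets $\partial S$.
By Brouwer's theorem, this continuous map has a fixed point $\blambda$.
Then $\blambda\in\partial S$ and $\blambda-\blambda^*$ is a positive multiple of $\widetilde f(T(\blambda))$, contradicting \eqref{inward}.

(ii): Fix $x_1\in X$ once and for all.
We first show that $\varrho(x_1,\cdot)$ has only one minimizer on a nonempty region $K=\bigcap_{i=2}^n\{\varrho(x_i,\cdot)\leq r_i\}$.
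Let $r_1$ be its minimum on $K$.
For each $h>0$, the system $\brho(t)\leq\br-he_1$ is unsolvable, so $\gamma(\br-he_1)>0$.
By continuity, $G_\br(\blambda)\geq0$ for some $\blambda\in S$.
Each minimizer $t$ on $K$ satisfies $\langle\blambda,\brho(t)-\br\rangle\leq0\leq G_\br(\blambda)$, and therefore $t=T(\blambda)$.
We define $p(K)$ to be this unique minimizer.

Now let $K=K_1\cap\cdots\cap K_s\neq\emptyset$, and write $K_I:=\bigcap_{i\in I}K_i$.
Among the sets $I$ with at most $d$ elements, choose one for which $c:=\min_{K_I}\varrho(x_1,\cdot)$ is largest.
Any at most $d+1$ of the regions $K_1,\ldots,K_s,\{\varrho(x_1,\cdot)\leq c\}$ have a common point.
By (i), all of them do, so $\varrho(x_1,p(K))\leq c$.
As $p(K)\in K_I$, it follows that $p(K)=p(K_I)$.

(iii): Disjoint regions $K$ have distinct points $p(K)$.
By (ii), each of these points is determined by a sublist with at most $d$ members, and there are at most $(s+1)^d$ such sublists.
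\proofend

\medskip
{\bf Proof of Proposition \ref{Pro_game}.}
Put $\vare:=1/q$, $D:=d+1$, $m:=2d$, and
\[
 B:=48m^2D^2q^2,\qquad \Delta:=\frac{\vare}{mDB},\qquad Q:=\frac1{\vare\Delta}=48m^3D^3q^4,\qquad W:=8D^2Q.
\]
Let $\tau_j:=j\vare/m$ for $j=0,\ldots,m$, so that $\tau_{j+1}=\tau_j+DB\Delta$.
At any moment of the game, let $F$ be the pointwise maximum of $0$ and of all the answers given so far.
Then $0\leq F\leq1$, the function $F$ can only increase during the game, and $\{F\leq\eta\}$ is a nonempty region for each $\eta\geq0$.

We say that $\cA$ is a \emph{family of level $j$} at a given moment if
\begin{itemize}\itemsep=-2pt
\item $\cA$ consists of at least $(B/4)^j$ pairwise disjoint regions,
\item each of them meets $\{F\leq\tau_j\}$ at that moment,
\item each of them is an intersection of members of one list of at most $2jDQ$ regions.
\end{itemize}
At a later moment, a member of $\cA$ is called \emph{alive} if it still meets $\{F\leq\tau_j\}$, and \emph{dead} otherwise.
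By the choice of $B$, we have $(B/4)^2=3mDQ>2mDQ+1$.
Since $m=2d$, part (iii) of Lemma \ref{Lem_Helly} shows that there is no family of level $m$.

We prove the following statement by downward induction on $j$.

\smallskip
{\sl Claim.} If $\cA$ is a family of level $j$, then the statistician can play so that, after at most $W^{m-j}$ further answers, either the game has ended or at least $|\cA|/(2D)$ members of $\cA$ are dead.
\smallskip

For $j=m$ there is nothing to prove.
Let $j<m$ and $N:=|\cA|$.
Call a constraint $g$ \emph{mild} if fewer than $N/(2D)$ members of $\cA$ are disjoint from $\{g\leq\tau_j\}$.

Suppose first that some $t\in\Theta$ satisfies $g(t)\leq3\vare$ for all mild constraints $g$.
The statistician names $t$.
An answer cannot be mild, so after it at least $N/(2D)$ members are dead, as required.

Otherwise, by part (i) of Lemma \ref{Lem_Helly}, there are mild constraints $g_1,\ldots,g_D$, not necessarily distinct, such that
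\begin{equation}\label{conflict}
 \max(g_1,\ldots,g_D)>3\vare\qquad\text{on }\Theta.
\end{equation}
We keep them fixed.
Call $A\in\cA$ \emph{good} if it meets each of the sets $\{g_k\leq\tau_j\}$, $k=1,\ldots,D$.
At least $N/2$ members are good.
The statistician plays in rounds, and starts a new round as long as fewer than $N/(2D)$ members of $\cA$ are dead.
Since $D\geq2$, at least $N/4$ good members are alive at the start of each round.

{\sl Step 1: splitting a member.}
Consider the start of a round, and put
\[
 F_k:=\max(F,g_1-2\vare,\ldots,g_k-2\vare)\quad(0\leq k\leq D),\qquad
 \eta_i:=\tau_j+i\Delta\quad(0\leq i\leq DB).
\]
Here $F_0=F$, $F_k\leq1$ and $0\leq\eta_i\leq\tau_{j+1}\leq\vare$.
Let $A$ be good and alive, and let $k$ be the largest index such that $A$ meets $\{F_k\leq\eta_{kB}\}$.
It exists because $A$ is alive, and $k<D$ by \eqref{conflict}.
For $kB\leq i<(k+1)B$, let
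\[
 v_i:=\min\big\{g_{k+1}(t):t\in A,\ F_k(t)\leq\eta_i\big\}.
\]
By the maximality of $k$, we have $F_{k+1}>\eta_{(k+1)B}$ on $A$.
Therefore $2\vare<v_i\leq1$.

We show that these minima decrease at a definite rate.
Let $kB\leq i<(k+1)B-1$, and let $t$ attain $v_i$.
As $A$ is good, there is $s\in A$ with $g_{k+1}(s)\leq\vare$.
Apply Lemma \ref{Lem_average} to $t$ and $s$ with weights $1-\Delta$ and $\Delta$.
The resulting point $z$ lies in the region $A$, and
\[
 F_k(z)\leq(1-\Delta)\eta_i+\Delta\leq\eta_{i+1},\qquad
 g_{k+1}(z)\leq v_i-\Delta(v_i-\vare)<v_i-\vare\Delta.
\]
Hence
\begin{equation}\label{drop}
 v_{i+1}<v_i-1/Q.
\end{equation}
For $kB\leq i<(k+1)B$, put $\ell_i:=\lceil Qv_i\rceil\in\{1,\ldots,Q\}$ and
\begin{equation}\label{piece}
 C_i:=A\cap\{F_k\leq\eta_i\}\cap\{g_{k+1}\leq\ell_i/Q\}.
\end{equation}
We call these $B$ nonempty regions the \emph{pieces} of $A$, and we give $C_i$ the \emph{label} $(A,i,\ell_i)$.
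The label determines $k=\lfloor i/B\rfloor$.
The pieces are pairwise disjoint.
Indeed, if $i<i'$, then $g_{k+1}\geq v_i$ on $C_i$, whereas $g_{k+1}<v_{i'}+1/Q<v_i$ on $C_{i'}$ by \eqref{drop}.

{\sl Step 2: playing a round.}
Take the pieces of all the members of $\cA$ that are good and alive.
They are pairwise disjoint and contained in $\{F\leq\tau_{j+1}\}$, and there are at least $BN/4\geq(B/4)^{j+1}$ of them.
To write them as intersections, we add to the list belonging to $\cA$ the $DB$ regions $\{F_{\lfloor i/B\rfloor}\leq\eta_i\}$, $0\leq i<DB$, and the $DQ$ regions $\{g_k\leq\ell/Q\}$, $1\leq k\leq D$, $1\leq\ell\leq Q$.
These are at most $2DQ$ new regions; those of the earlier rounds are not needed.
Thus the pieces form a family of level $j+1$.
The round consists of playing according to the induction hypothesis for this family.
It takes at most $W^{m-j-1}$ answers and, unless the game ends, it leaves at least $BN/(8D)$ pieces dead.

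{\sl Step 3: counting the rounds.}
The label of a dead piece cannot occur in a later round.
To see this, let the piece $C$ be dead at the end of its round, when the maximum of $0$ and the answers is $F'$.
Then $C\cap\{F'\leq\tau_{j+1}\}=\emptyset$.
A later piece with the same label is given by \eqref{piece} with $F$ replaced by a function $F''\geq F'\geq F$.
It is therefore contained in $C\cap\{F'\leq\tau_{j+1}\}$, which is impossible because pieces are nonempty.

There are at most $N\cdot DB\cdot Q=W\cdot BN/(8D)$ labels.
Each completed round uses up at least $BN/(8D)$ of them, and at least that many must remain for a new round to start.
So at most $W$ rounds are started, and they take at most $W^{m-j}$ answers altogether.
This proves the Claim.

At the beginning of the game, $\{\Theta\}$ is a family of level $0$.
Its only member never dies, since $\{F\leq0\}$ stays nonempty.
Hence the game ends after at most $W^{2d}$ answers.
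Finally,
\[
 W=3072\,d^3(d+1)^5q^4\leq98304\,d^8q^4\leq(18d^2q)^4,
\]
which gives the stated bound.
\proofend

\medskip
We shall use the exponential weighting inequality in the following standard form, compare \cite[Theorem 2.2]{CesLug}.
Let $\pi$ be a probability measure on a set of experts, let $l_1,\ldots,l_n$ be measurable functions on this set with values in $[0,1]$, and let $b>0$.
Put $\eta:=\sqrt{8b/n}$, and let $\pi_k$ be the probability measure with $\pi$-density proportional to $\exp(-\eta\sum_{i<k}l_i)$.
If $\sum_kl_k\leq c$ on a set of $\pi$-measure at least $\ee^{-b}$, then
\begin{equation}\label{hedge}
 \sum_{k=1}^n\int l_k\,\dd\pi_k\leq c+\sqrt{nb/2}.
\end{equation}
Indeed, Hoeffding's lemma gives $\ln\int\ee^{-\eta l_k}\,\dd\pi_k\leq-\eta\int l_k\,\dd\pi_k+\eta^2/8$, and the left hand sides add up to $\ln\int\exp(-\eta\sum_kl_k)\,\dd\pi\geq-b-\eta c$.

\medskip
{\bf Proof of Theorem \ref{Thm_upper}.}
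We pass from the game to regret by the method of Ben-David, P\'al and Shalev-Shwartz \cite{BenPalSha}.
Let $q\in\NN$ and $M:=(18d^2q)^{8d}$, and fix a strategy as in Proposition \ref{Pro_game}.

An \emph{expert} is a function $e$ from a subset of $\{1,\ldots,n\}$ with at most $M$ elements into $\{0,\frac1q,\ldots,1\}$.
There are at most $(n(q+1)+1)^M\leq(3nq)^M$ experts.
Each expert keeps a list of constraints, which is initially empty.
In step $k$, it names the point $t_k^e$ that the strategy prescribes after this list of answers, or a fixed point of $\Theta$ if the list is not a possible course of the game.
After seeing $x_k$, it appends $\varrho(x_k,\cdot)-e(k)$ to its list, provided that $e(k)$ is defined.

Let $\bx\in X^n$, let $t^*$ minimize $\sum_k\varrho(x_k,\cdot)$, and put $r_k:=\lceil q\varrho(x_k,t^*)\rceil/q$.
Define $e$ recursively: let $e(k):=r_k$ if $\varrho(x_k,t_k^e)-r_k>3/q$, and leave $e(k)$ undefined otherwise.
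All the constraints in the resulting list are nonpositive at $t^*$, so the list is a possible course of the game.
Hence it has at most $M$ entries, and $e$ is an expert.
In each step in which $e(k)$ is undefined, its loss is at most $\varrho(x_k,t^*)+4/q$.
Therefore
\[
 \sum_{k=1}^n\varrho(x_k,t_k^e)\leq\sum_{k=1}^n\varrho(x_k,t^*)+\frac{4n}q+M.
\]

Let $\pi$ be uniform on the experts, $l_k(e):=\varrho(x_k,t_k^e)$ and $b:=M\ln(3nq)$.
Both $\pi_k$ and the points $t_k^e$ depend only on $x_1,\ldots,x_{k-1}$.
By Lemma \ref{Lem_average}, we can choose $t_k\in\Theta$, depending only on these observations, such that $\varrho(x,t_k)\leq\int\varrho(x,t_k^e)\,\dd\pi_k(e)$ for all $x\in X$.
By \eqref{hedge}, the average regret of this sequential estimator is at most
\begin{equation}\label{regret_q}
 \frac4q+\frac Mn+\sqrt{\frac{M\ln(3nq)}{2n}}.
\end{equation}

Put $a:=n^{1/(8d+4)}$ and $\vare:=108d^2/a$.
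We may assume that $\vare<1$, since otherwise the statement is trivial.
Choose $q:=\lceil5/\vare\rceil\leq6/\vare$.
Then $18d^2q\leq a$, so $M/n\leq a^{-4}$ and $\ln(3nq)\leq(8d+5)\ln a\leq a^2$.
Consequently, \eqref{regret_q} is at most $4/q+2/a\leq5/q\leq\vare$.
\proofend

\section{Proofs for Section \ref{Sec_lower}}\label{Sec_proof_lower}

{\bf Proof of Theorem \ref{Thm_lower}.}
We construct strictly convex losses on a simplex of very large dimension whose weighted minimizers have at most $4L+5$ nonzero coordinates, and then transfer them to the cube.
The sparsity comes from dyadic blocks with a small capacity, a device borrowed from the q-digest quantile summary of Shrivastava et al.\ \cite{Shr}.
Here the unused capacity is charged to the loss.

{\sl Step 1: losses on a simplex.}
For finite words $u,v$ over $\{0,1\}$, write $|u|$ for the length of $u$, $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix.
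Two words are \emph{comparable} if one is a prefix of the other.
Let $X$ be the set of words $u$ with $1\leq|u|<2^L$, and put
\[
 s(u,v):=\begin{cases}
 -1&\text{if }u\preceq v,\\
 0&\text{if }v\prec u,\\
 1&\text{if $u$ and $v$ are not comparable.}
 \end{cases}
\]
An \emph{atom} is a pair $\alpha=(v,a)$, where $a\in\{0,\ldots,L\}$ and $v$ is a possibly empty word whose length is less than $2^L$ and divisible by $2^a$.
Its \emph{block} and its \emph{height} are
\[
 X_\alpha:=\{u\in X:v\prec u,\ |u|\leq|v|+2^a\},\qquad h_\alpha:=(L+1)|v|+L-a.
\]
Each $u\in X$ belongs to $X_{(v,a)}$ for exactly one $v$ for each value of $a$.
If $a<L$, then the \emph{parent} of $(v,a)$ is the atom $(\bar v,a+1)$, where $\bar v$ is the longest prefix of $v$ with length divisible by $2^{a+1}$.
Only one atom has $a=L$.

Let $\cS$ be the simplex of probability vectors $\mu=(\mu_\alpha)$ indexed by the atoms.
Put $\kappa:=1/(2L+2)$ and $H(\mu):=\sum_\alpha(h_\alpha\mu_\alpha+\frac14\mu_\alpha^2)$, and choose $c>0$ with $cH\leq\frac14$ on $\cS$.
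For $u\in X$ and $\mu\in\cS$, define
\begin{equation}\label{loss_simplex}
 f(u,\mu):=\sum_{(v,a)}\mu_{(v,a)}s(u,v)+\sum_{\alpha:\,u\in X_\alpha}(\kappa-\mu_\alpha)^++cH(\mu).
\end{equation}
The three terms lie in $[-1,1]$, $[0,\frac12]$ and $[0,\frac14]$, respectively.
Each $f(u,\cdot)$ is continuous and strictly convex, so each weighted sum of these functions has a unique minimizer in $\cS$.

{\sl Step 2: the minimizers are sparse.}
Let $\mu$ be such a minimizer.
No change of $\mu$ can strictly decrease all the functions $f(u,\cdot)$, $u\in X$.
We draw two conclusions from this; in both, $\delta>0$ is sufficiently small.

First, the words of the atoms in the support of $\mu$ are pairwise comparable.
Suppose that $(v,a)$ and $(v',a')$ are in the support and that $v,v'$ are not comparable.
Let $w$ be their longest common prefix, and move mass $\delta$ from each of the two atoms to $(w,0)$.
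The height of $(w,0)$ is smaller than both heights by at least $1$, so $H$ changes by at most $-2\delta+\delta+\delta^2<0$.
Let $u\in X$.
\begin{itemize}\itemsep=-2pt
\item If $w\prec u$ fails, then $s(u,v)=s(u,v')=s(u,w)$, and $u$ lies in neither $X_{(v,a)}$ nor $X_{(v',a')}$.
Hence neither sum in \eqref{loss_simplex} increases.
\item If $w\prec u$, then $s(u,w)=0$, and $u$ is not comparable with at least one of the two words, say with $v'$.
The first sum changes by $-\delta(s(u,v)+1)\leq0$.
The second sum increases by at most $\delta$, and it can increase only if $u\in X_{(v,a)}$.
In that case $s(u,v)=0$, so the first sum decreases by $\delta$.
\end{itemize}
Thus every $f(u,\cdot)$ strictly decreases, which is a contradiction.

Second, if $\alpha=(v,a)$ is in the support and $a<L$, then its parent $\bar\alpha=(\bar v,a+1)$ satisfies $\mu_{\bar\alpha}\geq\kappa$.
Suppose that $\mu_{\bar\alpha}<\kappa$, and move mass $\delta$ from $\alpha$ to $\bar\alpha$.
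Then $H$ changes by at most $-\delta+\delta/2+\delta^2/4<0$.
The first sum in \eqref{loss_simplex} increases only if $\bar v\prec u\preceq v$, and then by $\delta$.
The term of $\alpha$ in the second sum occurs only if $u\in X_\alpha$, and it increases by at most $\delta$.
These two cases exclude each other.
In both of them $u\in X_{\bar\alpha}$, because $|v|+2^a\leq|\bar v|+2^{a+1}$, and so the term of $\bar\alpha$ occurs and decreases by $\delta$.
Again every $f(u,\cdot)$ strictly decreases, which is a contradiction.

At most $1/\kappa=2L+2$ atoms have mass at least $\kappa$.
If $(v,a)$ has the parent $(\bar v,a+1)$, then $|v|$ equals $|\bar v|$ or $|\bar v|+2^a$.
Comparable words of equal length coincide, so each atom is the parent of at most two atoms in the support.
Consequently, the support of $\mu$ has at most $2(2L+2)+1=4L+5$ elements.

{\sl Step 3: transfer to the cube.}
Let $\cS_0$ be the compact set of those $\mu\in\cS$ whose support has at most $4L+5$ elements.
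Choose distinct points $z_\alpha$ on the curve $\{(y,y^2,\ldots,y^d):y\in[0,1]\}$, and define $Z:\cS\to\Theta$ by $Z(\mu):=\sum_\alpha\mu_\alpha z_\alpha$.
Any at most $d+1$ of these points are affinely independent, and $2(4L+5)\leq d+1$.
Hence $Z$ is injective on $\cS_0$ and has a continuous inverse on $Z(\cS_0)$.
By Tietze's theorem, followed by the nearest point projection onto $\cS$, this inverse extends to a continuous map $\nu:\Theta\to\cS$.
Define
\[
 \varrho(u,t):=\frac13\bigg(1+f(u,\nu(t))+\frac{\|t-Z(\nu(t))\|}{4\sqrt d}\bigg),\qquad u\in X,\ t\in\Theta.
\]
This function is continuous in $t$ and takes values in $[0,1]$.
Given a weighted sample $(\bx,\blambda)$, let $\mu\in\cS_0$ be the minimizer of $\sum_i\lambda_if(x_i,\cdot)$.
Then $\varrho_{\bx,\blambda}(t)\geq\frac13\sum_i\lambda_i(1+f(x_i,\mu))$, with equality if and only if $\nu(t)=\mu$ and $t=Z(\nu(t))$.
This happens exactly for $t=Z(\mu)$.
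So $\varrho$ has the property $[M]$.

{\sl Step 4: the regret.}
Let $1\leq n<2^L$.
For all words $w$ and $v$, we have $s(w0,v)+s(w1,v)\geq0$, since if one term equals $-1$, then the other equals $1$.
Hence
\begin{equation}\label{value1}
 \min_{t\in\Theta}\frac{\varrho(w0,t)+\varrho(w1,t)}2\geq\frac13\qquad\text{whenever }|w|<n.
\end{equation}
On the other hand, let $x_1\prec\cdots\prec x_n$ be the nonempty prefixes of a word $x_n$ of length $n$.
At $t=z_{(x_n,0)}$, the vector $\nu(t)$ is the unit mass at $(x_n,0)$, and $f(x_k,\nu(t))\leq-1+\frac12+\frac14$ for every $k$.
Thus
\begin{equation}\label{value2}
 \min_{t\in\Theta}\frac1n\sum_{k=1}^n\varrho(x_k,t)\leq\frac14.
\end{equation}
Choose the word $x_n$ uniformly at random.
By \eqref{value1}, any sequential estimator has expected loss at least $\frac13$ in each step.
By \eqref{value2}, its expected average regret is at least $\frac1{12}$, and so its average regret on some sequence is at least $\frac1{12}$.
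\proofend

\medskip
{\bf Proof of Corollary \ref{Cor_size}.}
The upper bound follows from Theorem \ref{Thm_upper}.
The lower bound is trivial for $d\leq16$.
For $d\geq17$, Theorem \ref{Thm_lower} with $L:=\lfloor(d-9)/8\rfloor\geq d/8-2$ gives $N(d,\vare)\geq2^L$.
\proofend

\medskip
{\bf Proof of Proposition \ref{Pro_iid}.}
Let $\widehat\vartheta$ be the M-estimator of the sample, and put $r_i:=\lceil n\varrho(\xi_i,\widehat\vartheta)\rceil/n$.
With the map $p$ of Lemma \ref{Lem_Helly}, define
\[
 \widetilde\vartheta:=p\Big(\bigcap_{i=1}^n\{\varrho(\xi_i,\cdot)\leq r_i\}\Big).
\]
The function $R$ is continuous; let $t^*$ minimize it.
By construction, $\sum_i\varrho(\xi_i,\widetilde\vartheta)\leq\sum_i\varrho(\xi_i,t^*)+1$.

For a set $J$ of at most $d$ pairs $(i,r)\in\{1,\ldots,n\}\times\{0,\frac1n,\ldots,1\}$, let $p_J$ be the value of $p$ at $\bigcap_{(i,r)\in J}\{\varrho(\xi_i,\cdot)\leq r\}$, or a fixed point of $\Theta$ if this region is empty.
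There are at most $(n+1)^{2d}$ such sets $J$, and $\widetilde\vartheta=p_J$ for one of them.
Put $b:=2d\ln(n+1)+\ln(2/\beta)$.
For fixed $J$, condition on the at most $d$ observations that occur in $J$, and apply Hoeffding's inequality to the others.
With probability at least $1-\ee^{-b}$, we obtain
\[
 nR(p_J)\leq\sum_{i=1}^n\varrho(\xi_i,p_J)+d+\sqrt{nb/2}.
\]
Likewise, $\sum_i\varrho(\xi_i,t^*)\leq nR(t^*)+\sqrt{nb/2}$ with probability at least $1-\ee^{-b}$.
With probability at least $1-\beta$, all these inequalities hold, and then $nR(\widetilde\vartheta)\leq nR(t^*)+d+1+\sqrt{2nb}$.
\proofend

\medskip
{\bf Proof of Corollary \ref{Cor_convex}.}
The inequalities \eqref{value1} and \eqref{value2} involve only minimal values of weighted samples.
They therefore hold for $\varrho^*$ as well, and $\Reg_n(\varrho^*)\geq\frac1{12}$.

For an upper bound we recall the volume argument of \cite{BluKal,NarRak}.
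Let $\pi$ be the normalized Lebesgue measure on $K$ within its affine hull, and let $t^*$ minimize $\sum_k\varrho^*(x_k,\cdot)$.
The set $(1-\frac1n)t^*+\frac1nK$ has $\pi$-measure at least $n^{-p}$, and, by convexity, the total loss on it exceeds the minimum by at most $1$.
Apply \eqref{hedge} with $l_k:=\varrho^*(x_k,\cdot)$ and $b:=p\ln n$, and let $t_k$ be the mean of $\pi_k$.
By Jensen's inequality,
\[
 \frac n{12}\leq n\Reg_n(\varrho^*)\leq1+\sqrt{\frac{np\ln n}2}.
\]
Since $n\geq24$, the square root is at least $n/24$, which gives $p\geq n/(288\ln n)$.
\proofend

\end{document}
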